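# ONE ATTENTION HEAD SUFFICES FOR STRATEGIC IN-CONTEXT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pre-trained Transformers can learn to play an unknown zero-sum game from their own actions and rewards. In the known guarantees, the depth grows linearly with the number of rounds $T$, the training trajectories have length $T$, and a finite training set leaves an error floor. Without an external sampler, the stated duality gap for $A$ actions is of order $AT^{-1/6}$. We show that one softmax attention head, with a fixed positional bias and no MLP, does better. With one bias, its gap at round $T$ is $\tilde O(\sqrt{A/T})$, which is minimax optimal. With another, the policies it plays have gap $\tilde O(A^{3/2}t^{-1/3})$ at all rounds $t$ simultaneously, with high probability. The second rate also improves on $t^{-1/4}$, the best published such rate for any uncoupled bandit algorithm. For finite-precision weights, maximum likelihood on $\mathrm{poly}(A)$ trajectories of three rounds recovers this model exactly. The trained model therefore meets both bounds in every game, with no error floor.

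## 1 INTRODUCTION

A Transformer pre-trained on learning histories can itself behave as a learning algorithm: its weights stay frozen, and its decisions improve as its context grows (Laskin et al., 2023; Lin et al., 2024). In in-context game playing, two such models meet in an unknown zero-sum game. Each sees only its own actions and rewards, and together they should approach a Nash equilibrium.

Shi et al. (2024) proved this possible by realizing V-learning, whose equilibrium policy is extracted by a sampler outside the model. The manuscript *Provable Strategic In-Context Learning of Transformers* (Anonymous; SICL below) removes the sampler by approximating online mirror descent. Its main result, Theorem 4.2, states that the expected duality gap after $T$ rounds is

$$\tilde O\Big(AT^{-1/6}+\sqrt{\epsilon_{\rm real}T}+\epsilon_{\rm real}+\frac{\log(\mathrm{ncov}/\delta)}{n}\Big).\tag{1}$$

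Here $n$ counts training trajectories of length $T$, $\mathrm{ncov}$ is a covering number, and $\epsilon_{\rm real}$ is an approximation error. For accuracy $\epsilon$, the construction uses order $T$ layers and order $c(A)\log(1/\epsilon)/\epsilon^2$ heads. SICL interprets this as a tradeoff between size and accuracy. We ask:

**Can a Transformer of fixed size, trained once on short trajectories, reach every accuracy in every game?**

The answer is yes for matrix games. A head that copies past actions, with weights increasing in their rewards, is a reinforcement urn. Its positional bias determines how the urn forgets, and suitable forgetting gives fast convergence. We prove the following.

1. One head with weights in $\{0,1\}$ has expected gap $O(\sqrt{A\log A\log T/T})$ at a prescribed round $T$. This is optimal up to logarithms.
2. With a bias that does not depend on the horizon, the same weights have gap $O(A^{3/2}t^{-1/3}\log(At/\delta))$ at every round, with probability $1-\delta$.
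3. Over finite-precision weights, both guarantees survive pre-training with no additive error. Neither the number nor the length of the training trajectories depends on the horizon or the accuracy.
4. Both learners can also be approximated in SICL's own architecture, with polylogarithmic depth and $O(A)$ heads.

| Result | Depth | Gap | Applies to |
|---|---|---|---|
| Shi et al. (2024) | $O(T)$ | $\tilde O(\sqrt{A/T})$ + training error | external output rule |
| SICL | $O(T)$ | bound (1) | round $T$ |
| Fiegel et al. (2026), Zhang (2026a) | not a Transformer | $\tilde O(t^{-1/4})$ for fixed $A$ | all rounds |
| **Theorem 4.2(a)** | **1** | $\tilde O(A^{3/2}t^{-1/3})$ | all rounds |
| **Theorem 4.2(b)** | **1** | $\tilde O(\sqrt{A/T})$ | round $T$ |

## 2 RELATED WORKS

**Provable In-context Learning** Lin et al. (2024) combined explicit constructions with likelihood bounds for single-agent problems, and Shi et al. (2024) and SICL carried that approach to games. Park et al. (2025) and Park & Ozdaglar (2026) study single-layer attention as an online learner with full information. We compare with (1) as stated and use none of SICL's lemmas. Its step size $T^{-5/3}$ lets the iterates move only $O(T^{-1/3})$ in total, so we could not confirm its proof.

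**Learning in Zero-sum Games** For uncoupled players with bandit feedback, the high-probability last-iterate rate was improved from $t^{-1/8}$ (Cai et al., 2023) to $t^{-1/5}$ (Cai et al., 2025) and then $t^{-1/4}$ (Fiegel et al., 2026). Zhang (2026a) obtains $\tilde O(At^{-1/4})$, also in Markov games and without knowing $\delta$. Our anytime bound is smaller once $t\gtrsim A^6$, up to logarithms. Fiegel et al. (2025) obtain $t^{-1/3}$ in expectation using a shared seed, with some rounds spent far from equilibrium. Remark 4.2 discusses their lower bound. If opponent actions are observed, $t^{-1/2}$ is attainable (Hait et al., 2026; Zhang, 2026b).

**Reinforcement Dynamics and Borrowed Techniques** Playing in proportion to accumulated rewards is the rule of Erev & Roth (1998), analyzed in constant-sum games by Beggs (2005). Stabilization by uniform mutation appears in Abe et al. (2022) and Bauer et al. (2024), and bandit learning without importance weights in Zimmert & Marinov (2024).

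Our anytime rule damps oscillations with an auxiliary state, as in Shamma & Arslan (2005). Its analysis uses a log-barrier residual to certify the gap (Fiegel et al., 2026), noiseless reference trajectories (as does Zhang, 2026a), a hypocoercive cross term (Villani, 2009), and suffix averages (Shamir & Zhang, 2013). Our fixed-horizon rule solves an implicit step by fixed-point iteration, following Nemirovski (2004) and Piliouras et al. (2022).

## 3 PRELIMINARY

The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.1 TWO-PLAYER ZERO-SUM GAME

Both players have action set $[A]$ with $A\ge2$. A player with fewer actions can give one action several labels. In round $t$, the players independently draw $a_t\sim x_t$ and $b_t\sim y_t$. The max player receives $r_t\in[0,1]$, and the min player receives $1-r_t$. Given the past and both actions, $r_t$ has mean $G_{a_tb_t}$ for an unknown $G\in[0,1]^{A\times A}$.

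Each player observes only its own actions and rewards, and there is no shared randomness. The duality gap is

$$\mathrm{Gap}(x,y)=\max_a(Gy)_a-\min_b(G^\top x)_b\in[0,1].$$

Definitions are given for the max player. The min player uses $(b_t,1-r_t)$ in place of $(a_t,r_t)$.

### 3.2 IN-CONTEXT LEARNING

To pre-train, we draw $n$ independent games from a prior $\Lambda$ and record one trajectory of expert self-play in each. Each player separately chooses any parameter that maximizes the log-likelihood of its recorded actions given its own preceding history. The two models are then frozen and play a new game against each other.

### 3.3 ALGORITHMS INDUCED BY TRANSFORMERS

Round $s$ is embedded as $h_s=(\mathbf e_{a_s},\log(1+r_s/2))\in\mathbb R^{A+1}$, and $h_0=0$ is a start token.

**Definition 3.1 (One-head Transformer)** *A positional schedule is an array $\beta_{t,s}\ge0$, $0\le s<t$, with $\beta_{t,0}>0$. Given a query-key matrix $W\in\mathbb R^{(A+1)\times(A+1)}$ and a value matrix $V\in\mathbb R^{A\times(A+1)}$, the model plays*

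$$x_t=\mathrm{proj}_{\Delta}\left(\frac{\sum_{s=0}^{t-1}\beta_{t,s}\exp(h_{t-1}^\top Wh_s)\,Vh_s}{\sum_{s=0}^{t-1}\beta_{t,s}\exp(h_{t-1}^\top Wh_s)}\right).$$

*For an integer $q\ge1$, the class $\Theta_q$ consists of all $(W,V)$ with entries in $q^{-1}\mathbb Z\cap[-1,1]$.*

This is softmax attention with additive positional bias $\log\beta_{t,s}$, followed by the Euclidean simplex projection that Shi et al. (2024) use as a readout. The bias may depend on both positions. It is fixed in advance and depends on neither the game nor the history. SICL uses ReLU attention and a softmax readout instead, and Section 4.3 treats that architecture.

All our schedules begin with three warm-up rounds: $\beta_{t,s}=1$ for $t\le3$, and $\beta_{t,s}=0$ for $1\le s\le3<t$.

## 4 MAIN RESULTS

### 4.1 REALIZING REINFORCEMENT RULES WITH ONE HEAD

Let $\phi_s=(1+r_s/2)\mathbf e_{a_s}$. The *linear reinforcement rule* with schedule $\beta$ plays $x_t\propto\theta_t$, where

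$$\theta_t=\frac{\beta_{t,0}}A\mathbf 1+\sum_{s=1}^{t-1}\beta_{t,s}\phi_s.\tag{2}$$

We use two such rules. Each starts after the warm-up, and Algorithm 1 counts rounds from that point. The small absolute constants $\varepsilon,\alpha$ and the large absolute constant $C_1$ are fixed in Appendix B.

---

**Algorithm 1** Anytime rule with confidence $\delta\in(0,1)$

1. Set $\tau_1=1/A$ and $\theta_1=\psi_1=\mathbf 1/A$.
2. For $t=1,2,\dots$, let $\ell_t=\log\frac1{\varepsilon\delta\tau_t}$ and $\eta_t=\frac{\varepsilon^4\tau_t^2}{A\ell_t^3}$. Play $x_t\propto\theta_t$ and set

$$\begin{aligned}\theta_{t+1}&=(1-2\eta_t)\theta_t+\eta_t\psi_t+\eta_t\big((1-A\tau_t)\phi_t+\tau_t\mathbf 1\big),\\ \psi_{t+1}&=(1-\eta_t)\psi_t+\eta_t\theta_t,\\ \tau_{t+1}&=\tau_t-\varepsilon^2\eta_t\tau_t^2/\sqrt A.\end{aligned}$$

---

**Algorithm 2** Rule for a known horizon $T\ge2$

1. Set $K=\lceil\log_2T\rceil$, $B=\lceil\sqrt{AT/(K\log A)}\rceil$, $S=\lfloor(T-4)/(KB)\rfloor$ and $\tau=C_1/B$. If $S<1$ or $A\tau>1/2$, play uniformly throughout. Otherwise set $\psi_1=(\frac5{4A}+\tau)\mathbf 1$.
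2. In stage $j=1,\dots,S$, set $\theta^0=\psi_j$. For $k=0,\dots,K-1$, play proportionally to $\theta^k$ for $B$ rounds, let $\bar\phi^k$ be the mean of $\phi$ over them, and set
$$\theta^{k+1}=(1-\alpha)\psi_j+\alpha(\bar\phi^k+\tau\mathbf 1).$$
End the stage with $\psi_{j+1}=\theta^K$.
3. In the remaining rounds, which include round $T$, play proportionally to $\frac1S\sum_{j=1}^S\psi_{j+1}$.

---

**Theorem 4.1** *Define $W^*$ by $h'^\top W^*h=(\sum_{a\le A}h'_a)h_{A+1}$, and let $V^*=[I_A\ \ 0]$. For every schedule and history, the one-head Transformer $(W^*,V^*)$ plays exactly the rule (2). In particular, it realizes Algorithms 1 and 2 exactly.*

The entries of $W^*$ and $V^*$ lie in $\{0,1\}$, so this model belongs to every $\Theta_q$.

### 4.2 IN-CONTEXT LEARNING CAPABILITY OF ONE HEAD

Exact recovery needs some variation in the training rewards.

**Assumption 4.1** *In each pre-training game, given the past and both actions, the reward takes each of the values $0$ and $1$ with probability at least $p_0>0$.*

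A single game with Bernoulli rewards of means in $[1/4,3/4]$ qualifies. The test games are unrestricted.

**Theorem 4.2** *Under Assumption 4.1, pre-train both players over $\Theta_q$ on*

$$n\ge Cp_0^{-2}A^2(A+q^2)\big(A^2\log(3q)+\log(1/\delta_0)\big)$$

*three-round trajectories of the expert $(W^*,V^*)$. With probability at least $1-\delta_0$ over the training data, the trained weights satisfy the following in every game $G$.*

*(a) For every $\delta\in(0,1)$, under the schedule of Algorithm 1, with probability at least $1-\delta$,*

$$\mathrm{Gap}(x_t,y_t)\le C\,\frac{A^{3/2}\log(At/\delta)}{t^{1/3}}\qquad\text{for all }t\ge1.$$

*(b) For every $T\ge2$, under the schedule of Algorithm 2,*

$$\mathbb E\,\mathrm{Gap}(x_T,y_T)\le C\sqrt{\frac{A\log A\log T}{T}}.$$

Part (b) replaces the first term of (1) by its optimal value, up to logarithms, and removes the other three. Its final average is computed by the attention head itself. Part (a) controls every policy that is actually played.

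**Remark 4.1** *If payoffs do not depend on the min player's action, the gap is the simple regret of an $A$-armed bandit. For $T\ge A$, every algorithm has worst-case expected simple regret at least $c\sqrt{A/T}$ (Bubeck et al., 2011). A larger model can therefore improve part (b) by at most logarithmic factors.*

**Remark 4.2** *Fiegel et al. (2025) state an $\Omega(t^{-1/4})$ lower bound on the $L^2$ norm of the gap, and later papers describe $t^{-1/4}$ as optimal with high probability too. Part (a) makes no $L^2$ claim, but it shows that $t^{-1/4}$ is not optimal at a fixed confidence level. Their argument compares one player's observations in two nearby games while keeping the opponent's mixed strategy the same in both. This is justified if that strategy is determined by the first player's observations. Here it depends on the opponent's hidden past actions, whose conditional law differs between the games.*

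### 4.3 EXTENSION TO RELU TRANSFORMERS AND ARBITRARY PRIORS

SICL's Definition 3.1 composes three residual layers, where $\sigma$ is the ReLU and scale factors are absorbed into the weights:

- masked attention, which adds $\sum_m\frac1i\sum_{j\le i}\sigma(\langle K_mh_i,Q_mh_j\rangle)V_mh_j$;
- tokenwise attention, which adds $\sum_m\sigma(\langle K_mh_i,Q_mh_i\rangle)V_mh_i$;
- an MLP, which adds $W_1\sigma(W_2h_i)$.

The readout is a softmax. As in Shi et al. (2024), we allow position features in the embedding. Let $\mathrm{ncov}(\rho)$ be the size of a smallest $\rho$-cover of a class in the supremum distance between log-probabilities.

**Theorem 4.3** *Fix $T$, $n$ and any prior $\Lambda$, and take either algorithm as the expert. Some Transformer of this form, with $O(\log^2(AnT))$ layers and $O(A)$ heads, embedding dimension and MLP width, matches the expert's log-probabilities to within $1/(nT)$ on all histories of length less than $T$.*

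*Pre-train over any class containing it on $n$ trajectories of length $T$. With probability at least $1-\delta_0$, for each $t\le T$, the expected gap of the trained pair at round $t$ on $G\sim\Lambda$ exceeds that of the expert pair by at most*

$$C\sqrt{\frac{\log\big(2\,\mathrm{ncov}(1/(nT))/\delta_0\big)}{n}}.$$

No division assumption is needed. The position features in this construction may be large, which can affect $\mathrm{ncov}$ for real-valued weights.

**Remark 4.3** *The statistical term has a square root that (1) lacks. The proof of SICL's Lemma B.1 bounds a squared Hellinger distance, which is then used as the distance itself. That argument therefore also supports only the square root.*

## 5 CONCLUSION

For zero-sum matrix games, higher accuracy requires neither a larger Transformer nor longer training trajectories. One head reaches the minimax rate at a known horizon, up to logarithms, and the rate $\tilde O(t^{-1/3})$ at all rounds.

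Our positional schedules are designed rather than learned, and exact recovery uses finite precision and a global likelihood maximizer. We do not claim that the anytime exponent is optimal, and we do not treat SICL's extension to Markov games.

## A PROOF OF THEOREM 4.1

For $1\le s<t$ we have $\exp(h_{t-1}^\top W^*h_s)=1+r_s/2$ and $V^*h_s=\mathbf e_{a_s}$. The softmax denominator is therefore $\mathbf 1^\top\theta_t$, and the numerator is $\theta_t-\beta_{t,0}\mathbf 1/A$. Projection onto the simplex is unchanged by adding a multiple of $\mathbf 1$, so $x_t=\theta_t/\mathbf 1^\top\theta_t$.

Every vector update in Algorithms 1 and 2 is a linear combination with deterministic nonnegative coefficients. Unrolling the updates gives (2), with a positive coefficient on $\mathbf 1$. $\square$

## B PROOF OF THEOREM 4.2

The theorem follows from Theorem 4.1 and three lemmas.

**Lemma B.1** *With probability at least $1-\delta_0$, both trained models agree with $(W^*,V^*)$ on every history, under every schedule.*

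**Lemma B.2** *Self-play of Algorithm 1 satisfies the bound in part (a).*

**Lemma B.3** *Self-play of Algorithm 2 satisfies the bound in part (b).*

Since the gap is at most one, the three warm-up rounds affect only the constant in part (a).

### B.1 PROOF OF LEMMA B.1

Let $\mathcal H$ be the set of $2A$ tokens with reward $0$ or $1$. For $(W,V)\in\Theta_q$, put

$$\omega(h',h)=e^{h'^\top Wh}\in[e^{-2},e^2],\qquad o(h)=Vh-(\mathbf 1^\top Vh)\mathbf 1/A.$$

If $h$ has action $a$ and reward $r$, the expert's values are $\rho(h)=1+r/2$ and $o^*(h)=\mathbf e_a-\mathbf 1/A$. Whenever the output is strictly positive, the projection only adds a multiple of $\mathbf 1$. For $t\le3$ this gives

$$x_t-\frac{\mathbf 1}A=\frac{\sum_{s=1}^{t-1}\omega(h_{t-1},h_s)\,o(h_s)}{1+\sum_{s=1}^{t-1}\omega(h_{t-1},h_s)}.\tag{3}$$

**Step 1: Short contexts determine the model.** Suppose that, on all contexts of one or two tokens from $\mathcal H$, the output is strictly positive and within a small $\zeta$ of the expert's in $\ell_\infty$.

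Take coordinate $a$ of (3) on the contexts $(h,h)$ and $(h)$. For the expert, both values are at least $1/4$. Dividing them, with $\omega=\omega(h,h)$ and $\rho=\rho(h)$, gives

$$\frac{1+\omega}{1+2\omega}=\frac{1+\rho}{1+2\rho}+O(\zeta).$$

Thus $\omega(h,h)=\rho(h)+O(\zeta)$. The context $(h)$ then gives $o(h)=o^*(h)+O(\zeta)$.

On the context $(h,h')$, subtracting (3) from $o^*(h)$ leaves

$$\frac{o^*(h)+\rho(h')\big(o^*(h)-o^*(h')\big)}{1+\omega(h',h)+\rho(h')}+O(\zeta).$$

Coordinate $a$ of the numerator is at least $1/2$. Comparison with the expert yields $\omega(h',h)=\rho(h)+O(\zeta)$.

Each standard basis vector of $\mathbb R^{A+1}$ is a combination of at most two tokens of $\mathcal H$ with bounded coefficients. Hence every entry of $W-W^*$ is $O(\zeta)$, as is every difference of two entries in one column of $V-V^*$. These numbers lie in $q^{-1}\mathbb Z$, so they vanish when $\zeta=c/q$. Then $W=W^*$ and $(V-V^*)h$ is always a multiple of $\mathbf 1$. The model therefore agrees with the expert everywhere.

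**Step 2: Every other model loses in likelihood.** In the warm-up, the expert gives each action probability at least $1/(4A)$. By Step 1, any other model has a short context on which its output $\pi$ and the expert's output $\pi^*$ satisfy

$$\|\sqrt\pi-\sqrt{\pi^*}\|_2^2\ge\min\{1/(4A),\zeta^2/4\}.$$

This context has probability $p^*\ge p_0^2/(4A^2)$ in the data. Let $p$ be its probability when this player alone switches to the other model, and let $\mathcal L$ be the resulting trajectory likelihood ratio. The triangle inequality and data processing for Hellinger distance give

$$\sqrt{p^*}\|\sqrt\pi-\sqrt{\pi^*}\|_2\le2\|\sqrt{p\pi}-\sqrt{p^*\pi^*}\|_2\le2\big(2-2\mathbb E\sqrt{\mathcal L}\big)^{1/2}.$$

By Markov's inequality, this model has likelihood at least the expert's with probability at most

$$(\mathbb E\sqrt{\mathcal L})^n\le\exp\Big(-\frac{cnp_0^2}{A^2(A+q^2)}\Big).$$

A union bound over both players and the at most $(3q)^{4A^2}$ parameters finishes the proof. $\square$

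### B.2 THE MEAN REINFORCEMENT

From now on, stack the two players' vectors in $\mathbb R^{2A}$, with blocks $X$ and $Y$. Write $m_I=\sum_{i\in I}\theta_i$ for $I\in\{X,Y\}$. Let $w=w(\theta)$ be the policy pair obtained by normalizing each block. With $\circ$ denoting the coordinatewise product, define

$$\mathcal K_\tau=\{\theta\ge\tau\mathbf 1:\ m_X,m_Y\in[1,2]\},\qquad R=\begin{pmatrix}0&\mathbf 1\mathbf 1^\top+\frac12G\\ \frac32\mathbf 1\mathbf 1^\top-\frac12G^\top&0\end{pmatrix},$$

$$g(\theta)=\frac{R\theta}{m_Xm_Y},\qquad\Phi(\theta)=\theta\circ g(\theta)=w\circ Rw.$$

The following facts are immediate for $\theta\in\mathcal K_0$.

- **(F1)** When $w(\theta)$ is played, $\phi$ has conditional mean $\Phi(\theta)$. It has one nonzero entry in each block. These entries lie in $[1,3/2]$ and sum to $5/2$.
- **(F2)** $R_{XY}+R_{YX}^\top=\frac52\mathbf 1\mathbf 1^\top$.
- **(F3)** For $i\in I$, $m_Ig_i=(Rw)_i\in[1,3/2]$. In particular $g_i\in[1/2,3/2]$. The first and second derivatives of $g_i$ are bounded by $C$ with respect to $\ell_1$, and so are those of $\Phi:\ell_1\to\ell_1$.
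- **(F4)** $\mathrm{Gap}(w)=2\big(\sum_Im_I\max_{i\in I}g_i-\frac52\big)$.

### B.3 PROOF OF LEMMA B.2

In this subsection, $c$ and $C$ do not depend on $\varepsilon$, which is chosen last.

The schedule satisfies $\varepsilon^6A^{-3/2}\ell_t^{-3}\le\tau_{t+1}^{-3}-\tau_t^{-3}\le1$. Since $\ell_t$ increases and $A\le1/\tau_t$, summing gives

$$(A^3+t)^{-1/3}\le\tau_t\le\varepsilon^{-2}\sqrt A\,\ell_t\,t^{-1/3},\qquad\log t\le9\ell_t.\tag{4}$$

It therefore suffices to prove that $\mathrm{Gap}(x_t,y_t)\le7A\tau_t$ for all $t$, with probability $1-\delta$.

#### Step 1: Local geometry

For $0<\tau\le1/A$, set $\kappa=1-A\tau$ and

$$f_\tau(\theta)=\kappa\Phi(\theta)+\tau\mathbf 1-\theta.$$

Fix $\theta\in\mathcal K_\tau$. Let $J=J_\tau(\theta)$ be the Jacobian of $f_\tau$, and let $\dot f=\partial_\tau f_\tau(\theta)=\mathbf 1-A\theta\circ g$. For $v\in\mathbb R^{2A}$, define

$$\langle v,v'\rangle=\sum_i\frac{v_iv'_i}{\theta_i},\qquad\|v\|^2=\langle v,v\rangle,\qquad|v|^2=\sum_i\frac{v_i^2}{\theta_i^2},$$

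$$\mu_I=\frac1{m_I}\sum_{i\in I}v_i,\qquad D(v)^2=\mu_X^2+\mu_Y^2+\tau|v|^2.$$

We have $\|v\|_1\le2\|v\|$, $\ \sqrt\tau|v|\le\|v\|\le\sqrt2|v|$, and $\|\theta\circ v\|\le2\|v\|_\infty$.

**Lemma B.4** *(i) We have $\|Jv\|\le C\|v\|$. For $\theta'\in\mathcal K_0$ and $0<\tau'\le1/A$,*

$$\|(J_{\tau'}(\theta')-J)v\|\le C(\|\theta'-\theta\|+A|\tau'-\tau|)\|v\|.$$

*If also $\|f_\tau(\theta)\|_\infty\le\tau/2$, then:*

*(ii) $\mathrm{Gap}(w(\theta))\le7A\tau$.*

*(iii) $\langle v,Jv\rangle\le-D(v)^2/16$.*

*(iv) If $\theta+v\in\mathcal K_0$, then $\|f_\tau(\theta+v)-f_\tau(\theta)-Jv\|\le C|v|\,(\|Jv\|+D(v))$.*

*(v) $\|\dot f\|\le C\sqrt{A/\tau}$ and $|\langle v,\dot f\rangle|\le C\sqrt{A/\tau}\,D(v)$.*

**Proof:** Write $f=f_\tau(\theta)$ and $d_i=1-\kappa g_i=(\tau-f_i)/\theta_i$. Then

$$Jv=-d\circ v+\kappa\,\theta\circ g'[v],\qquad g'[v]=\frac{Rv}{m_Xm_Y}-(\mu_X+\mu_Y)g.\tag{5}$$

Part (i) follows from (5), (F3) and the norm inequalities above. Under the additional hypothesis,

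$$\frac\tau{2\theta_i}\le d_i\le\min\Big\{1,\frac{3\tau}{2\theta_i}\Big\}.\tag{6}$$

*(ii)* Since $\kappa g_i\le1$, (F4) gives

$$\kappa\,\mathrm{Gap}\le2\big(m_X+m_Y-\tfrac52\kappa\big)=2(2A\tau-\mathbf 1^\top f)\le6A\tau.$$

Also $(1-\kappa)\mathrm{Gap}\le A\tau$.

*(iii)* Split $v=v^\parallel+v^\perp$, where $v_i^\parallel=\mu_I\theta_i$ for $i\in I$. The two parts are orthogonal, and $v^\perp$ sums to zero in each block. Rescaling a block does not change $\Phi$, so $Jv^\parallel=-v^\parallel$. Put

$$\Omega_I=\sum_{i\in I}\frac{d_i(v_i^\perp)^2}{\theta_i},\qquad\Omega=\Omega_X+\Omega_Y,\qquad\sigma_I=\sum_{i\in I}d_iv_i^\perp.$$

By (F2), $(v^\perp)^\top Rv^\perp=0$, so $\langle v^\perp,Jv^\perp\rangle=-\Omega$. Again by (F2),

$$\frac{\kappa\,\theta_X^\top R_{XY}v_Y^\perp}{m_Xm_Y}=-\kappa\sum_{i\in Y}g_iv_i^\perp=\sigma_Y.$$

Hence the $X$ block of $Jv^\perp$ sums to $\sigma_Y-\sigma_X$, and symmetrically for $Y$. It follows that

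$$\langle v,Jv\rangle=-m_X\mu_X^2-m_Y\mu_Y^2-\Omega-(\mu_X-\mu_Y)(\sigma_X-\sigma_Y).$$

Let $\underline d=\min_{i\in I}d_i$. Subtracting $\underline d$ from each $d_i$ does not change $\sigma_I$, and (F3) gives $d_i-\underline d\le1/(2m_I)$. By Cauchy–Schwarz,

$$\sigma_I^2\le\Omega_I\sum_{i\in I}\theta_i\frac{(d_i-\underline d)^2}{d_i}\le\frac{\Omega_I}2.$$

With $\mu^2=\mu_X^2+\mu_Y^2$, the cross term is thus at most $\sqrt{2\mu^2\Omega}\le(\mu^2+\Omega)/\sqrt2$. So $\langle v,Jv\rangle\le-(\mu^2+\Omega)/4$. Finally, (6) gives

$$\tau|v|^2\le2\tau|v^\perp|^2+2A\tau\mu^2\le4\Omega+2\mu^2,$$

and hence $D(v)^2\le4(\mu^2+\Omega)$.

*(iv)* Let $Q=(1+\mu_X)(1+\mu_Y)\in[1/4,4]$. Direct substitution gives

$$\Delta g:=g(\theta+v)-g(\theta)=\frac{g'[v]-\mu_X\mu_Y\,g}Q.$$

The remainder equals $\kappa\,v\circ\Delta g+\kappa\,\theta\circ(\Delta g-g'[v])$. By (6), $\|d\circ v\|^2\le\frac32\tau|v|^2$, so (5) yields

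$$\|\kappa\,\theta\circ g'[v]\|\le\|Jv\|+CD(v).$$

The claim now follows from $\|v\circ\Delta g\|\le|v|\,\|\theta\circ\Delta g\|$, $\ |Q^{-1}-1|\le C|v|$, and $|\mu_I|\le\min\{1,|v|,D(v)\}$.

*(v)* The norm bound holds because $\|\mathbf 1\|\le\sqrt{2A/\tau}$ and $A\le\sqrt{A/\tau}$. Next,

$$|\langle v,\dot f\rangle|\le\sqrt{2A}\,|v|+A|g^\top v|,$$

so it suffices to prove $|g^\top v|\le CD(v)$. Note that $\tau\sum_i|v_i|/\theta_i\le\sqrt2D(v)$. If $\kappa\ge1/2$, use $\kappa g^\top v=\mathbf 1^\top v-d^\top v$ and (6). If $\kappa<1/2$, then $d_i\ge1/4$, so $\theta_i\le6\tau$ and $\|v\|_1\le CD(v)$. $\square$

#### Step 2: Dissipation without noise

For a state $Z=(\theta,\psi)$, define its velocity

$$U_\tau(Z)=(f_\tau(\theta)+\psi-\theta,\ \theta-\psi).$$

Algorithm 1 reads

$$Z_{t+1}=Z_t+\eta_t\big(U_{\tau_t}(Z_t)+(\xi_t,0)\big),\qquad\xi_t=(1-A\tau_t)(\phi_t-\Phi(\theta_t)),$$

where $\xi_t$ is a martingale difference. A *noiseless trajectory* omits $\xi_t$. Both updates are convex combinations, so they map $\mathcal K_{\tau_t}^2$ into $\mathcal K_{\tau_{t+1}}^2$.

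For $E=(v,\bar v)$, put $z=v-\bar v$ and $\|E\|^2=\|v\|^2+\|\bar v\|^2$. At a base point $(\theta,\tau)$, define

$$\mathcal E(E)=\|E\|^2-\nu\langle z,Jv\rangle,\qquad N(E)^2=\|Jv\|^2+D(v)^2+\|z\|^2.$$

Here $\nu$ is a small absolute constant. By Lemma B.4(i) and the norm inequalities,

$$\tfrac12\|E\|^2\le\mathcal E(E)\le2\|E\|^2,\qquad N(E)\le C\|E\|,\qquad\tau\|E\|^2\le2\tau(|v|^2+|\bar v|^2)\le CN(E)^2.\tag{7}$$

The *speed* of $Z$ at time $t$ is

$$\max\Big\{\frac\varepsilon2,\ \frac{\mathcal E(U_{\tau_t}(Z))^{1/2}}{\tau_t}\Big\},$$

with base point $(\theta,\tau_t)$. Call $Z$ *slow* if its speed is at most $\varepsilon$. The two components of $U_\tau$ sum to $f_\tau$. A slow state therefore has $\|f_\tau\|_\infty\le C\varepsilon\tau\le\tau/2$, and all of Lemma B.4 applies. Our goal is to show that every $Z_t$ is slow.

**Lemma B.5** *Let $\hat Z_j$ be slow and let $\hat Z_{j+1}$ be its noiseless update. Denote their speeds by $\hat u_j,\hat u_{j+1}$, and let a subscript $j$ on $J,\mathcal E,N$ or a norm indicate the base point $(\hat\theta_j,\tau_j)$. Set $L_jE=E+\eta_j(J_jv-z,\ z)$. Then, for all $E$,*

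$$\mathcal E_{j+1}(L_jE)\le\mathcal E_j(E)-c\eta_jN_j(E)^2,\tag{8}$$

*and*

$$\hat u_{j+1}\le\max\{\varepsilon/2,\ (1-c\eta_j\tau_j)\hat u_j\}.\tag{9}$$

**Proof:** Drop the subscript $j$ and write $N=N(E)$. Under $L$, the squared norm increases by

$$2\eta(\langle v,Jv\rangle-\|z\|^2)+O(\eta^2N^2).$$

The quantity $\langle z,Jv\rangle$ increases by

$$\eta\big(\langle Jv-2z,Jv\rangle+\langle z,J(Jv-z)\rangle\big)+O(\eta^2N^2)\ge\eta\big(\tfrac12\|Jv\|^2-C\|z\|^2\big)-C\eta^2N^2.$$

For small $\nu$ and then small $\varepsilon$, Lemma B.4(iii) gives

$$\mathcal E(LE)\le\mathcal E(E)-c\eta N^2.\tag{10}$$

Also $\|LE-E\|\le C\eta N$, so $N(LE)\le2N$.

We next move the base point. Put $\Delta\tau=\tau_j-\tau_{j+1}$. Then $A\Delta\tau\le\varepsilon\eta\tau$ and $\|\hat\theta_{j+1}-\hat\theta_j\|\le C\varepsilon\eta\tau$. The inner product of any $v',v''$ therefore changes by at most $C\varepsilon\eta\tau|v'||v''|$. By Lemma B.4(i), $\|(J_{j+1}-J)v\|\le C\varepsilon\eta\tau\|v\|$. Together with (7), these bounds give

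$$|\mathcal E_{j+1}(E)-\mathcal E(E)|\le C\varepsilon\eta N(E)^2\qquad\text{for all }E.\tag{11}$$

Inequalities (10) and (11) prove (8).

For (9), let $\hat U_j$ be the velocity of $\hat Z_j$. Since $f_\tau$ is affine in $\tau$, Lemma B.4(i) gives

$$\hat U_{j+1}=L\hat U_j+(P,0),\qquad\|P+\Delta\tau\,\dot f\|\le C(\varepsilon\eta\tau)^2.$$

Let $\lambda=\Delta\tau\sqrt{A/\tau}=\varepsilon^2\eta\tau^{3/2}$. The last error is at most $C\lambda\sqrt\tau$. By Lemma B.4(v), $\|P\|\le C\lambda$ and $|\langle v,P\rangle|\le C\lambda D(v)$ for all $v$. Expanding the quadratic form gives

$$\mathcal E(E+(P,0))\le\mathcal E(E)+C\lambda N(E)+C\lambda^2.$$

Combine this with (10), (11), Young's inequality and (7):

$$\mathcal E_{j+1}(\hat U_{j+1})\le\mathcal E(\hat U_j)-c\eta N(\hat U_j)^2+\frac{C\lambda^2}\eta\le(1-c\eta\tau)\tau^2\hat u_j^2+C\varepsilon^4\eta\tau^3.$$

Divide by $\tau_{j+1}^2\ge(1-2\varepsilon^2\eta\tau)\tau^2$ and use $\varepsilon^4\le4\varepsilon^2\hat u_j^2$. For small $\varepsilon$, this proves (9). $\square$

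#### Step 3: Comparison with a noiseless trajectory

Call $[s,t]$ a *window* if $s<t$ and $\sum_{j=s}^{t-1}\eta_j\tau_j\le1$. On a window, $\tau_t\ge(1-\varepsilon^2)\tau_s$, so each of $\tau_j,\ell_j,\eta_j$ varies by at most a factor of two. Let $u_j$ be the speed of $Z_j$.

**Lemma B.6** *Fix a window $[s,t]$ and condition on a history for which $Z_s$ is slow. Let $\hat Z_j$ be the noiseless trajectory with $\hat Z_s=Z_s$. With probability at least $1-\delta/(2t^3)$,*

$$\frac1{t-s+1}\sum_{j=s}^t|u_j-\hat u_j|\le\frac{C\varepsilon^2}{\ell_t}.\tag{12}$$

**Proof:** By (9), every $\hat Z_j$ is slow. Write $\eta,\tau,\ell$ for the values at time $t$, and set

$$H=\max\{t-s+1,\ 1/\eta\},\qquad\Gamma=C_2\eta^2AH\ell,$$

where $C_2$ is a large absolute constant. Then $\ell/\tau\le H\le2/(\eta\tau)$. For small $\varepsilon$ it follows that $\Gamma\le\varepsilon^2\tau$.

Let $E_j=Z_j-\hat Z_j=(v_j,\bar v_j)$ and $N_j=N_j(E_j)$. Stop at time $t$, or earlier when $\|E_j\|_j^2$ first exceeds $\Gamma$. As long as $\|E_j\|_j^2\le\Gamma$, we have $|v_j|_j\le\varepsilon$, and so $\theta_j\le2\hat\theta_j$. Lemma B.4(iv) gives

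$$E_{j+1}=L_jE_j+\eta_j(p_j+\xi_j,0),\qquad\|p_j\|_j\le C|v_j|_jN_j.$$

In particular, $\|p_j\|_j\le C\varepsilon N_j$ and

$$\|E_j\|_j\|p_j\|_j\le C\varepsilon\sqrt\tau\,|v_j|_jN_j\le C\varepsilon N_j^2.$$

The terms containing $p_j$ but not $\xi_j$ are thus absorbed by (8). We obtain

$$\mathcal E_{j+1}(E_{j+1})\le\mathcal E_j(E_j)-c\eta N_j^2+\eta\langle\chi_j,\xi_j\rangle_j+C\eta^2\|\xi_j\|_j^2,\tag{13}$$

where $\chi_j$ is predictable and $\|\chi_j\|_j^2\le C\Gamma$.

Coordinate $i$ is played with probability at most $\theta_{j,i}\le2\hat\theta_{j,i}$. By (F1), conditionally on the past,

$$\|\xi_j\|_j^2\le C/\tau,\qquad\mathbb E\|\xi_j\|_j^2\le CA,\qquad\mathbb E\langle\chi_j,\xi_j\rangle_j^2\le C\Gamma.$$

Apply Lemma D.1 to the two stopped noise sums in (13), centering the second. Take $x=\log(4t^3/\delta)$, which is at most $C\ell$ by (4). With the required probability, all their partial sums are at most, respectively,

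$$C\eta\big(\sqrt{\Gamma H\ell}+\ell\sqrt{\Gamma/\tau}\big)\le\frac{C\Gamma}{\sqrt{C_2}},\qquad C\eta^2\big(AH+\sqrt{AH\ell/\tau}+\ell/\tau\big)\le\frac{C\Gamma}{C_2}.$$

Choose $C_2$ so that these total at most $\Gamma/4$. Since $E_s=0$, summing (13) gives $\|E_j\|_j^2\le\Gamma/2$ up to and including the stopping time. The threshold is therefore never crossed.

It follows that $\max_jN_j^2\le C\Gamma$ and $\sum_{j=s}^tN_j^2\le C\Gamma/\eta$. Use the first bound if $H=1/\eta$ and the second otherwise. In both cases,

$$\frac1{t-s+1}\sum_{j=s}^tN_j^2\le C\eta A\ell=C\Big(\frac{\varepsilon^2\tau}\ell\Big)^2.$$

The velocities of $Z_j$ and $\hat Z_j$ differ by $(J_jv_j+p_j-z_j,\ z_j)$, whose norm is at most $CN_j$. By Lemma B.4(i), the forms $\mathcal E$ based at $\theta_j$ and at $\hat\theta_j$ agree up to a factor $1+O(|v_j|_j)$. Hence

$$\tau_j|u_j-\hat u_j|\le CN_j+C|v_j|_j(\varepsilon\tau+N_j)\le CN_j.$$

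Cauchy–Schwarz now gives (12). $\square$

#### Step 4: From window averages to the last iterate

By a union bound, with probability at least $1-\delta$, inequality (12) holds for every window whose first state is slow. On this event we prove by induction that every state is slow. The initial velocity is zero, so $u_1=\varepsilon/2$.

Suppose that $Z_1,\dots,Z_{t-1}$ are slow. Let $s_0$ be the least index for which $[s_0,t]$ is a window. Write $\bar u(s)$ for the mean of $u_j$ over $[s,t]$.

Take $s_0\le s<s'\le t$ such that $[s',t]$ contains at least half the points of $[s,t]$. By (9), the noiseless speeds started at time $s$ do not increase. Their mean over $[s',t]$ is thus at most their mean over $[s,t]$. By (12),

$$\bar u(s')\le\bar u(s)+C\varepsilon^2/\ell_t.$$

At most $\lceil\log_2t\rceil\le C\ell_t$ such halvings lead from $s_0$ to $t$. Using (12) once more,

$$u_t\le\frac1{t-s_0+1}\sum_{j=s_0}^t\hat u_j+C\varepsilon^2,$$

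where $\hat u_j$ now refers to the noiseless trajectory started at $s_0$.

If $s_0=1$, then every $\hat u_j$ equals $\varepsilon/2$. Otherwise, minimality gives $\sum_{j=s_0}^{t-1}\eta_j\tau_j\ge1/2$. These terms decrease, so the first half of them sum to at least $1/4$. By (9), $\hat u_j\le(1-c)\varepsilon$ on the second half of the window, and $\hat u_j\le\varepsilon$ throughout.

In both cases, $u_t\le(1-c)\varepsilon+C\varepsilon^2\le\varepsilon$ for small $\varepsilon$. This closes the induction. Lemma B.4(ii) and (4) complete the proof of Lemma B.2. $\square$

### B.4 PROOF OF LEMMA B.3

Let $\Upsilon=\sqrt{AK\log A/T}$. Since the gap is at most one, we may assume that $\Upsilon$ is below a small absolute constant. Then

$$A\tau\le\tfrac12,\qquad S\ge1,\qquad2^{-K}\le\frac{CA}B,\qquad\frac AB+\frac{\log A}S\le C\Upsilon.$$

All iterates lie in $\mathcal K_\tau$ and have total mass $\Sigma=\frac52+2A\tau$. By (F3), we can fix $\alpha\le1/6$ so that the derivative of $\alpha\Phi$ has $\ell_1$ operator norm at most $1/4$ on $\mathcal K_0$.

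#### Step 1: Each stage approximates an implicit update

Condition on the history before stage $j$. By contraction, there is a unique $\vartheta=\vartheta_j\in\mathcal K_\tau$ with

$$\vartheta=(1-\alpha)\psi_j+\alpha(\Phi(\vartheta)+\tau\mathbf 1).\tag{14}$$

Its total mass is $\Sigma$. Fix a coordinate $i$, and put

$$v^k=\theta^k-\vartheta,\qquad u^k=\frac{v_i^k}{\vartheta_i},\qquad\xi^k=\bar\phi^k-\Phi(\theta^k),\qquad\varsigma^2=\frac AB+\frac1{B\vartheta_i}.$$

Subtracting (14) from the update gives

$$\begin{aligned}v^{k+1}&=\alpha\big(\Phi(\theta^k)-\Phi(\vartheta)+\xi^k\big),\\ u^{k+1}&=\alpha\big(u^kg_i(\theta^k)+g_i(\theta^k)-g_i(\vartheta)+\xi_i^k/\vartheta_i\big).\end{aligned}\tag{15}$$

Given the earlier rounds, $\xi^k$ has mean zero and $\xi_i^k$ has variance at most $C\theta_i^k/B$. Hence $\mathbb E\|\xi^k\|_1^2\le CA/B$. By (14), $\theta_i^0\le2\vartheta_i$ and $\mathbb E\theta_i^{k+1}\le\vartheta_i+\frac12\mathbb E\theta_i^k$. Thus $\mathbb E\theta_i^k\le2\vartheta_i$ and $\mathbb E(\xi_i^k/\vartheta_i)^2\le C\varsigma^2$.

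Let $\mathsf v_k=(\mathbb E\|v^k\|_1^2)^{1/2}$ and $\mathsf u_k=(\mathbb E(u^k)^2)^{1/2}$. Both are at most $C$ for $k=0$. Minkowski's inequality in (15) gives

$$\mathsf v_{k+1}\le\tfrac14\mathsf v_k+C\sqrt{A/B},\qquad\mathsf u_{k+1}\le\tfrac14\mathsf u_k+C\mathsf v_k+C\varsigma.$$

So $\mathsf v_k\le C(4^{-k}+\sqrt{A/B})$ and $\mathsf u_k\le C(2^{-k}+\varsigma)$. Taking expectations in (15) and expanding around $\vartheta$ with (F3) gives

$$\begin{aligned}\|\mathbb Ev^{k+1}\|_1&\le\tfrac14\|\mathbb Ev^k\|_1+C\mathsf v_k^2,\\ |\mathbb Eu^{k+1}|&\le\tfrac14|\mathbb Eu^k|+C(\|\mathbb Ev^k\|_1+\mathsf u_k^2+\mathsf v_k^2).\end{aligned}$$

The transient terms in these recursions are $O(2^{-k})$. Since $2^{-K}\le CA/B$,

$$\|\mathbb Ev^K\|_1+\mathbb E\|v^K\|_1^2\le CA/B,\qquad|\mathbb Eu^K|+\mathbb E(u^K)^2\le C\varsigma^2.\tag{16}$$

None of these constants depends on $C_1$.

#### Step 2: A regret bound with a quadratic term

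Let $F_{j,i}=g_i(\vartheta_j)-1\in[-\frac12,\frac12]$ and $\gamma=\alpha/(1-\alpha)$. By (14),

$$\theta_i^K\ge(1-\alpha)\psi_{j,i}+\alpha\tau=\vartheta_i(1-\alpha g_i(\vartheta))\ge\vartheta_i/2.$$

For $u\ge-1/2$ we have $(1+u)^{-1}\le1-u+2u^2$. So (16) gives $\mathbb E[\vartheta_i/\psi_{j+1,i}]\le e^{C_3\varsigma^2}$ for an absolute constant $C_3\ge1$.

Next, (14) and the inequality $\log(1-z)\le-z-z^2/4$ for $|z|\le1/2$ give

$$\frac{\psi_{j,i}}{\vartheta_i}=1-\gamma F_{j,i}-\frac{\gamma\tau}{\vartheta_i}\le\exp\Big(-\gamma F_{j,i}-\frac{\gamma^2F_{j,i}^2}4-\frac{\gamma\tau}{2\vartheta_i}\Big).$$

Set $C_1=2C_3/\gamma$ and multiply the two bounds. The terms in $1/\vartheta_i$ cancel, leaving

$$\mathbb E\Big[\frac{\psi_{j,i}}{\psi_{j+1,i}}\Big]\le\exp\Big(-\gamma F_{j,i}-\frac{\gamma^2F_{j,i}^2}4+\frac{C_3A}B\Big).\tag{17}$$

Now remove the conditioning, and let an overline denote the mean over $j=1,\dots,S$. Put

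$$\mathcal R_i=\overline{F_i}+\frac\gamma4\overline{F_i^2},\qquad\mathcal R=\max\{0,\max_i\mathcal R_i\}.$$

The quantity $F_{j,i}$ is determined before stage $j$, and $\psi_{1,i}/\psi_{S+1,i}\ge1/(2A)$. Iterating (17) therefore gives $\mathbb Ee^{\gamma S\mathcal R_i}\le2Ae^{C_3SA/B}$. Sum over $i$ and apply Jensen's inequality to obtain

$$\mathbb E\mathcal R\le C\Big(\frac{\log A}S+\frac AB\Big)\le C\Upsilon.\tag{18}$$

#### Step 3: Removing the random normalization

Let $m_j$ and $m'_j=\Sigma-m_j$ be the block masses of $\vartheta_j$. Let $\mathcal V$ be their common empirical variance over the stages.

A Nash equilibrium $(x^*,y^*)$ guarantees the players payoffs $\mathrm{val}_X,\mathrm{val}_Y\ge1$ under $R$, and these sum to $5/2$. Averaging the inequalities $\overline{F_i}\le\mathcal R$ under $x^*$ and $y^*$ gives

$$\mathrm{val}_X\,\overline{1/m}\le1+\mathcal R,\qquad\mathrm{val}_Y\,\overline{1/m'}\le1+\mathcal R.$$

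Strong convexity on $[1,2]$ gives $\overline{1/m}\ge1/\overline m+\mathcal V/8$, and likewise for $m'$. Multiply the two inequalities by $\overline m$ and $\overline{m'}$ and add them. This yields $\frac52+\mathcal V/8\le\Sigma(1+\mathcal R)$, so

$$\mathcal V\le C(A\tau+\mathcal R).$$

Put $p_j=m_jm'_j$. Its empirical variance is at most $C\mathcal V$, and $1\le\overline p\le\overline m\,\overline{m'}$. Since $(R\vartheta_j)_i=p_j(1+F_{j,i})$, Young's inequality gives

$$(R\overline\vartheta)_i=\overline p\,(1+\overline{F_i})+\overline{(p-\overline p)F_i}\le\overline p\,(1+\mathcal R_i)+C\mathcal V.$$

Therefore

$$\max_ig_i(\overline\vartheta)\le1+C(A\tau+\mathcal R).\tag{19}$$

#### Step 4: The output

Round $T$ uses the vector $\overline\vartheta+\overline{v^K}$, of total mass $\Sigma$. Consider the $4A+4$ linear functionals given by the rows of $R$, the two block sums, and their negatives. Let $\mathcal M$ be the largest of their values at $\overline{v^K}$. By the formula for $g$, (19) and (F4),

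$$\mathrm{Gap}(x_T,y_T)\le C(A\tau+\mathcal R+\mathcal M).$$

Each such functional $\lambda$ satisfies $|\lambda(v^K)|\le\frac32\|v^K\|_1\le C$. By (16), the conditional mean of $e^{\lambda(v^K)}$ in each stage is at most $e^{CA/B}$. The argument for (18) then gives $\mathbb E\mathcal M\le C\Upsilon$. Hence $\mathbb E\,\mathrm{Gap}(x_T,y_T)\le C\Upsilon$. $\square$

## C PROOF OF THEOREM 4.3

**Step 1: One ReLU head computes $\theta_t$.** Either algorithm, including its warm-up, keeps $O(1)$ registers in $\mathbb R^A$. Their list $\mathbf s_t$ obeys

$$\mathbf s_{t+1}=M_t\mathbf s_t+k_t\phi_t+k'_t\mathbf 1,\qquad\theta_t=c_t^\top\mathbf s_t,$$

where $M_t,k_t,k'_t,c_t$ are deterministic and nonnegative and act on the register index.

Add a tiny positive multiple of the identity to each $M_t$ so that all of them are invertible. This changes $\theta_1,\dots,\theta_T$ by an arbitrarily small amount, uniformly over histories. With $P_t=M_{t-1}\cdots M_1$, the coefficient of $\phi_s$ in $\theta_t$ is

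$$\langle P_t^\top c_t,\ P_{s+1}^{-1}k_s\rangle\ge0.$$

Embed $\phi_s$ and the second vector in token $s$. Embed the first vector in token $t-1$, rescaled to cancel the layer's averaging factor, together with the deterministic part of $\theta_t$. A start token handles $t=1$. One masked head now produces $\theta_t$.

**Step 2: The logarithm.** The entries of $\theta_t/8$ lie in $[2^{-k_0},1]$ for some $k_0=O(\log(AT))$. On this interval,

$$\log v=\sum_{k=0}^{k_0}\log\Big(\min\{1,\max\{\tfrac12,2^kv\}\}\Big).$$

An MLP performs the clipping. On $[1/2,1]$, the Taylor polynomial of $\log$ at $1$ of degree $m$ has error at most $2^{-m}$.

Using a constant coordinate, two tokenwise heads compute a product exactly, because $uv=\sigma(uv)-\sigma(-uv)$. We can thus evaluate the terms one after another by Horner's rule, in parallel over the $A$ coordinates. This takes $O(A)$ heads and registers, and $O(\log^2(AnT))$ layers give error at most $1/(4nT)$. The softmax readout normalizes the result and at most doubles the error in the log-probabilities.

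**Step 3: Maximum likelihood.** Let $\mathbb P$ be the law of the game and the expert trajectory. For a model of the max player, let $\mathcal L_x$ be the product over rounds of its probability of the played action divided by the expert's.

By Markov's inequality, with probability $1-\delta_0/2$, every member of a smallest $1/(nT)$-cover satisfies

$$\frac12\sum_{i=1}^n\log\mathcal L_x^{(i)}\le n\log\mathbb E\sqrt{\mathcal L_x}+\log(2\,\mathrm{ncov}/\delta_0).$$

By Steps 1 and 2, the maximizer has $\sum_i\log\mathcal L_x^{(i)}\ge-1$. Passing to the cover changes each $\log\mathcal L_x$ by at most $1/n$. The maximizer therefore satisfies

$$\mathsf h_x:=1-\mathbb E\sqrt{\mathcal L_x}=\tfrac12\mathbb E(1-\sqrt{\mathcal L_x})^2\le\frac{2+\log(2\,\mathrm{ncov}/\delta_0)}n.$$

The same bound holds for $\mathsf h_y$.

The law $\mathbb Q$ of trained self-play has density $\mathcal L_x\mathcal L_y$ with respect to $\mathbb P$. By Cauchy–Schwarz,

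$$1-\mathbb E\sqrt{\mathcal L_x\mathcal L_y}=\mathsf h_x+\mathsf h_y-\mathbb E(1-\sqrt{\mathcal L_x})(1-\sqrt{\mathcal L_y})\le2(\mathsf h_x+\mathsf h_y).$$

Hence $\mathrm{TV}(\mathbb P,\mathbb Q)\le2\sqrt{\mathsf h_x+\mathsf h_y}$.

Let $\hat x_t$ be the trained policy. Comparing the two laws of the history with and without the next action gives $\mathbb E_{\mathbb P}\|\hat x_t-x_t\|_1\le4\,\mathrm{TV}(\mathbb P,\mathbb Q)$, and likewise for $\hat y_t$. The gap lies in $[0,1]$ and is 1-Lipschitz in $\ell_1$, so

$$\mathbb E_{\mathbb Q}\,\mathrm{Gap}(\hat x_t,\hat y_t)\le\mathbb E_{\mathbb P}\,\mathrm{Gap}(x_t,y_t)+9\,\mathrm{TV}(\mathbb P,\mathbb Q).\qquad\square$$

## D AUXILIARY LEMMA

**Lemma D.1 (Freedman, 1975)** *Let $X_1,\dots,X_m$ be martingale differences with $|X_j|\le M$, whose conditional variances sum to at most $\sigma^2$ almost surely. For every $x>0$, with probability at least $1-e^{-x}$,*

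$$\max_{k\le m}\sum_{j\le k}X_j\le\sqrt{2\sigma^2x}+Mx.$$
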